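# Ockham's Razor on Random Data: Efficient Convergence for Arbitrary Chance Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly showed that a method that finds the truth with the fewest retractions or errors must obey Ockham's razor. He assumed that each world determines its data. I prove the theorem for worlds that generate their data by arbitrary chance processes, with no assumption of independence, stationarity, or compactness. The least worst-case expected cost equals the greatest degree of simplicity in the problem, and a method that comes within $\epsilon$ of that cost violates the razor with chance at most $\epsilon$. With dependent data, simplicity degrees can be fractional and can reverse the usual topological order. As an application, I compute the exact cost of learning whether the limiting frequency of an ergodic process is low or high.

## 0.1 Realism, Simplicity, and Chance

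Why should someone who wants a true theory prefer a simple one? Kelly (2002) gave the realist an answer that does not assume that the world is probably simple. Nature can lead any reliable learner from simple answers to complex ones by delaying the evidence of complexity. A learner who starts with a complex answer can first be led back to the simple one, and so pays for a detour. Hence, efficient learners obey Ockham's razor.[1]

In that argument each world presents one fixed stream of inputs. Most scientific theories determine only the chances of the inputs. Does the argument survive?

Later work covers parts of the question. Luo and Schulte (2006) and Kelly (2007) developed the theory further for non-random data. Kelly and Mayo-Wilson (2010) allowed the *method* to be random, while the evidence remained a presentation of discrete effects. For independent, identically distributed samples, Genin and Kelly (2017) identified the relevant topology on worlds. Genin (2018) showed, in that setting, that a convergent method whose chance of being right never falls by much must obey a chance version of the razor. Nobel (2006) and Ryabko (2012) treated ergodic data, but their question was whether convergence is possible, rather than how many retractions it takes. I know of no earlier efficiency theorem for general dependent data.

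Dependence gives Nature a new way to mislead. A slowly varying process may look for a long time like one world on some of its runs, and like a different world on the others, although its law is close to neither. The topology on worlds misses this, and I will give an example in which it recommends the wrong answer. The remedy is to assign simplicity to limits of worlds as well, and to let Nature mislead the learner on just part of the probability. The resulting degrees measure the cost of inquiry exactly, and Ockham's razor follows.

[1] Kelly's argument builds on Putnam (1965), Freivalds and Smith (1993), and Schulte (1999).

## 0.2 The Main Results

A **chance problem** $P$ specifies a set of worlds. Each world has a correct answer, drawn from a countable set, and a probability law for the whole input stream. The laws are arbitrary. A **method** responds to the inputs so far with an answer or with '?', and may toss coins. It **solves** $P$ if its chance of giving the correct answer tends to one in each world.

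Costs are retractions or errors, taken in expectation. A problem is **boundedly solvable** if some solution has finite worst-case cost of either kind. A solution is **$\epsilon$-efficient** if its worst-case cost is finite and within $\epsilon$ of the infimum over all solutions (section 0.4).

A **scenario** is a joint distribution of data and an answer. Worlds are scenarios, and so are their mixtures and limits. Each scenario $\rho$ has a **simplicity degree** $s(\rho)$, defined without reference to methods or prior probabilities (section 0.5). As in Kelly's paper, greater degrees are simpler. Let $s(P)$ be the greatest degree, and call the scenarios that attain it **simplest**.

A method **dissents** from a scenario when it gives an answer other than the scenario's. It obeys **Ockham's razor up to $\epsilon$** if, in each simplest scenario, its chance of ever dissenting is at most $\epsilon$. The main result is this.

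**Proposition 1** *Suppose that $M$ solves a chance problem $P$ and is $\epsilon$-efficient with respect to retractions or errors, where $\epsilon\ge 0$. Then, in each scenario $\rho$, the chance that $M$ ever dissents is at most*

$$\epsilon+s(P)-s(\rho).$$

*In particular, $M$ obeys Ockham's razor up to $\epsilon$.*

Proofs are in Appendix I. The bound covers all stages of inquiry together. When the data are non-random and the retraction bound is finite, the case $\epsilon=0$, applied in each subproblem, is Kelly's theorem (section 0.6). Section 0.7 explains how his transfinite case fits in.

Proposition 1 rests on an exact formula for the best possible performance.

**Proposition 2** *If $P$ is boundedly solvable, then simplest scenarios exist, and the infimum of the worst-case costs of its solutions is $s(P)$, both for retractions and for errors.*

One can also price any short-run policy. An **opening** specifies a method's behavior through some fixed stage. Its **debt** $D$ counts the retractions already made, plus one if its last output dissents. Write $\rho(D)$ for the expected debt in scenario $\rho$.

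**Proposition 3** *Let $P$ be boundedly solvable. Among the solutions that begin with a given opening, the infimum of the worst-case retraction costs is*

$$\max_\rho\,\big(s(\rho)+\rho(D)\big).$$

So an opening can be continued with arbitrarily little inefficiency just in case its debt in each scenario is at most $s(P)-s(\rho)$. No debt is permitted in the simplest scenarios, and each other scenario permits as much as it falls short in simplicity.

## 0.3 Efficiency Arguments for Dependent Data

Two examples show what is new. In both, the inputs are bits, and $\mathbf 0$ and $\mathbf 1$ are the worlds that present the two constant streams.

**A reversal of simplicity.** Ask whether the limiting frequency of ones is exactly one half ("even") or not ("uneven"). For independent coin tosses, Nature can elicit "even" and then reveal a slight bias. The cost is one retraction, and "even" is the simplest answer.

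Now let the worlds be $\mathbf 0$, $\mathbf 1$, and the stationary two-state Markov chains whose transition probabilities lie strictly between zero and one. In the weak topology, "even" is still closed and nowhere dense, so it is still topologically simpler than "uneven". But an even chain that seldom changes state looks at first like $\mathbf 0$ or like $\mathbf 1$. Nature can therefore elicit "uneven", then "even", and then "uneven" again.

**Proposition 4** *In the Markov problem, $s(P)=2$, and the equal mixture of $\mathbf 0$ and $\mathbf 1$, with the answer "uneven", is a simplest scenario.*

By proposition 1, a method that starts with the topologically simpler answer exceeds the optimum by a full retraction.

**Limiting frequencies.** Fix $0<p<q<1$. Suppose that the limiting frequency of ones is either at most $p$ ("low") or at least $q$ ("high"), and ask which. If each such stream is a world, no answer is ever verified, so the problem has no retraction bound, even a transfinite one. Kelly's paper ends with a difficulty of this kind.

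Suppose instead that the worlds are all the stationary ergodic processes with such frequencies. Still no finite evidence excludes either answer. A low process can imitate a mixture of $\mathbf 0$ and a high process, which can in turn imitate a mixture of $\mathbf 1$ and a low process, and so on. But each further deception affects a smaller share of the probability, and the shares have a finite sum.

**Proposition 5** *In the ergodic frequency problem,*

$$s(P)=\frac{\max\{\,p(2-p-q),\ (1-q)(p+q)\,\}}{q-p}.$$

*Let $x=p$ if $p+q\ge1$, and let $x=q$ otherwise. The scenario that yields $\mathbf 1$ and "high" with chance $x$, and $\mathbf 0$ and "low" with chance $1-x$, is simplest.*

For thresholds $0.25$ and $0.75$, the cost is half a retraction. For $0.45$ and $0.55$, it is four and a half.[2] The razor here is a principle of the uniformity of nature: as long as all the inputs have been alike, a nearly efficient method must, with high chance, either project them or suspend judgment.

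[2] The sums are related to Dubins's (1962) crossing bounds for martingales and to Bishop's (1966) upcrossing inequality for ergodic averages. Those inequalities concern particular sequences of estimates, whereas proposition 5 concerns all methods. The proof uses neither.

## 0.4 Efficiency Defined

Let $\Omega$ be a measurable space of input streams, with increasing $\sigma$-algebras $\mathcal F_0,\mathcal F_1,\ldots$ of events observable by each stage. Let $Y$ be a countable set of answers. A chance problem assigns a probability measure $P_w$ on $\Omega$ and an answer $A_w\in Y$ to each member $w$ of a nonempty set of worlds.

A method draws a random seed independently of the data. Its output $M_n\in Y\cup\{?\}$ is jointly measurable in $\mathcal F_n$ and the seed. It **retracts** at stage $n\ge1$ if $M_{n-1}\in Y$ and $M_n\ne M_{n-1}$. The **retraction cost** of a run is the number of retractions.

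An **error** is a stage at which a false answer is output. Nature can prolong an error at will, so I adopt Kelly's device of lump withdrawals. An **accountant** withdraws a natural number $Z_n$ at each stage $n\ge1$, using the same information as the method. Almost surely in each world, the total withdrawn must be at least the number of errors. The **error cost** is the number of nonzero withdrawals. Thus $k$ withdrawals correspond to Kelly's bound $\omega\cdot k$. When errors are at issue, "method" means a method together with such an accountant.

For either kind of cost, the **worst-case cost** of $M$ is

$$c(M)=\sup_w\,\big(E_w[\text{cost}]-a(w)\big).$$

Here $a(w)$ is a real **allowance**, given as part of the problem. It is zero unless I say otherwise, so that all worlds are treated alike. Propositions 1–3 hold for every allowance. That extends them to problems in which costs are unbounded and are measured against a benchmark.

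The **subproblem** determined by an event $E\in\mathcal F_n$ keeps the worlds in which $E$ has positive chance, conditions their laws on $E$, and restarts the clock at $n$. It is again a chance problem, so the propositions apply to it.

## 0.5 Scenarios and Simplicity Defined

A **deadline** is a stopping time that is almost surely finite in every world. The maximum of two deadlines is a deadline, so the deadlines form a directed set.

An **observable** is a bounded real function $f(\omega,L)$ of a stream and an answer such that, for some deadline $\tau$, every $f(\cdot,L)$ is $\mathcal F_\tau$-measurable. Observables that agree almost surely in every world, for each $L$, are identified. Functions of $\omega$ alone and of $L$ alone are special cases.

A **part** is a positive linear functional $\pi$ on the observables. I write $\pi(E)$ for its value at the indicator of $E$. A **scenario** is a part $\rho$ with $\rho(1)=1$. It need not be countably additive. Under pointwise convergence on observables, the scenarios form a compact convex set, by Tychonoff's theorem. If $\mu$ is a finite mixture of laws of worlds, define the scenario

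$$[\mu,A](f)=\int f(\omega,A)\,d\mu(\omega).$$

World $w$ is identified with $[w]=[P_w,A_w]$.

Say that a part $\pi$ **mimics** answer $A$ if

$$\inf\{\pi(\theta>\tau):\tau\text{ is a deadline}\}=0$$

for every stopping time $\theta$ that is almost surely finite in all the worlds with answer $A$. In words, whatever is bound to be observed eventually if $A$ is true is also observed eventually under $\pi$. For example, if $\mu$ is a finite mixture of laws of worlds with answer $A$, then every nonnegative multiple of $[\mu,B]$ mimics $A$, whatever $B$ is.

Let $\pi^A$ be $\pi$ with its answer replaced by $A$, so that $\pi^A(f)=\pi(f(\cdot,A))$.

A **grading** is a function $G$ from scenarios to $[-\infty,\infty)$ with the following properties.

> s1. $G([w])\ge -a(w)$ for each world $w$.
>
> s2. $G$ is upper semicontinuous.
>
> s3. $G$ is concave.
>
> s4. If $\pi,\pi'$ are parts whose sum is a scenario, and $\pi$ mimics $A$, then
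> $$G(\pi^A+\pi')\ \ge\ G(\pi+\pi')+\pi(L\ne A).$$

Think of a scenario's answer as the first one that Nature will elicit, and of its grade as the expected number of retractions that she can force afterward. By (s2) she may postpone revealing evidence, and by (s3) she may randomize. By (s4) she may first elicit $A$ on a part that mimics $A$, gaining a retraction wherever the next answer differs from $A$. Rules (s2) and (s4) together generalize Kelly's inductive step.

Define the **simplicity degree** $s(\rho)$ to be the infimum of $G(\rho)$ over all gradings. Each boundedly solvable problem has a grading, by proposition 8 below. All four properties pass to pointwise infima, so $s$ is then the least grading. By compactness and (s2), it attains a finite maximum $s(P)$.[3]

[3] Least semicontinuous functions closed under a jump inequality occur in Rosenthal's (1994) transfinite oscillations and, on spaces of measures, in the superenvelopes of Boyle and Downarowicz (2004). The use of convex sets of laws to characterize tests goes back to Le Cam and Kraft (Kraft 1955). Mayo-Wilson (2009) considered finitely additive strategies for Nature in a game with non-random data.

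## 0.6 Ockham's Razor Defined

For a deadline $\tau$, let $e_\tau(\omega,L)$ be the chance, over the seed, that the method outputs some answer other than $L$ by stage $\tau(\omega)$. The **chance of ever dissenting** in scenario $\rho$ is $\sup_\tau\rho(e_\tau)$. In a world, this is the ordinary chance of ever making an error. Ockham's razor up to $\epsilon$ bounds it by $\epsilon$ whenever $s(\rho)=s(P)$.

To compare this with Kelly's razor, call a problem **non-random** if each law is concentrated on one sequence of inputs and $\mathcal F_n$ consists of all the events determined by the first $n$ inputs. His finite degrees can be described as follows. Every world has degree at least $0$. A world of degree at least $n$ has degree at least $n+1$ just in case each initial segment of its stream is shared by a world of degree at least $n$ with a different answer.

**Proposition 6** *Suppose that $P$ is non-random and that Kelly's degrees have a finite maximum $k$. Then $s(P)=k$, and each world of degree $k$ is a simplest scenario.*

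So a $0$-efficient method must begin either with '?' or with an answer that is correct in all the worlds of greatest degree. A method that is $0$-efficient in every subproblem must do so after every input sequence, which is Kelly's razor.

This case also shows that the $\epsilon$ in proposition 1 cannot be reduced. Suppose that an opening gives, at stage $0$, a non-Ockham answer with chance $\epsilon$ and '?' otherwise. Its debt is at most $\epsilon$ in every scenario and equals $\epsilon$ in some simplest world. By proposition 3, it raises the optimal cost by exactly $\epsilon$.

## 0.7 Transfinite Bounds and Exact Efficiency

Kelly also treats non-random problems of transfinite complexity. There an anomaly is a drop in complexity from an ordinal value, and his razor is satisfied by any answer that is correct in all the worlds with no further anomaly. Such worlds exist, by induction on complexity: an ordinal complexity is attained by some world, and a drop from a non-ordinal complexity is not an anomaly.

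His retraction-efficient methods retract only at anomalies (his proposition 3). His efficient error accountants keep a balance of exactly $\omega$ times the current complexity (his propositions 5 and 11, with stinginess), so they withdraw only at anomalies. In a given subproblem, let $a(w)$ be the number of anomalies still to come in $w$. Then the optimal worst-case cost is zero, his efficient methods attain it, and the anomaly-free worlds are simplest by (s1). Proposition 1 now yields his razor. So his transfinite theorem, for countable questions, is an instance of the present one. This is not an independent proof of it, because the allowance comes from his analysis. I do not construct ordinal bounds for random data.

With random data, the optimum need not be attained. In the coin problem, the fair coin is simplest and gives every finite sequence positive chance. A $0$-efficient method could therefore never say "uneven", and would not solve the problem. That is why proposition 1 is stated for all $\epsilon$ and does not require efficiency in all subproblems at once. For each $\epsilon>0$, every boundedly solvable problem has methods that satisfy its hypothesis.

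## 0.8 References

Bishop, E. (1966) "An Upcrossing Inequality with Applications", *Michigan Mathematical Journal* 13: 1–13.

Boyle, M. and T. Downarowicz (2004) "The Entropy Theory of Symbolic Extensions", *Inventiones Mathematicae* 156: 119–161.

Dubins, L. (1962) "Rises and Upcrossings of Nonnegative Martingales", *Illinois Journal of Mathematics* 6: 226–241.

Fan, K. (1953) "Minimax Theorems", *Proceedings of the National Academy of Sciences* 39: 42–47.

Freivalds, R. and C. Smith (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237–271.

Genin, K. (2018) *The Topology of Statistical Inquiry*, doctoral thesis, Carnegie Mellon University.

Genin, K. and K. Kelly (2017) "The Topology of Statistical Verifiability", *Proceedings of TARK 2017*, EPTCS 251: 236–250.

Kelly, K. (2002) "A Close Shave with Realism: How Ockham's Razor Helps Us Find the Truth", circulation draft, Carnegie Mellon University.

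Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-Finding Efficiency", *Theoretical Computer Science* 383: 270–289.

Kelly, K. and C. Mayo-Wilson (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679–712.

Kraft, C. (1955) "Some Conditions for Consistency and Uniform Consistency of Statistical Procedures", *University of California Publications in Statistics* 2: 125–141.

Luo, W. and O. Schulte (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989–1011.

Mayo-Wilson, C. (2009) *A Game-Theoretic Argument for Ockham's Razor*, master's thesis, Carnegie Mellon University.

Nobel, A. (2006) "Hypothesis Testing for Families of Ergodic Processes", *Bernoulli* 12: 251–269.

Parthasarathy, K. R. (1961) "On the Category of Ergodic Measures", *Illinois Journal of Mathematics* 5: 648–656.

Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30: 49–57.

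Rosenthal, H. (1994) "Differences of Bounded Semi-Continuous Functions, I", arXiv:math/9406217.

Ryabko, D. (2012) "Testing Composite Hypotheses about Discrete Ergodic Processes", *TEST* 21: 317–329.

Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1–31.

## 0.9 Appendix I: Proofs of Main Propositions

The following notation handles both kinds of cost. Let $N_n$ be the cost incurred through stage $n$. Let $Q_n$ be the set of answers **exposed** at $n$, defined as follows.

- For retractions, $Q_n=\{M_n\}$ if $M_n$ is an answer, and $Q_n$ is empty otherwise.
- For errors, $Q_n$ contains the answers that have been output at more than $Z_1+\cdots+Z_n$ of the stages $0,\ldots,n$.

The **debt** to answer $L$ is

$$d_n(L)=N_n+1[Q_n\not\subseteq\{L\}].$$

Let $D_n(\omega,L)$ be its average over the seed. The debt of an opening that ends at stage $n$ is $D_n$, computed for retractions. For an observable $D$ and an answer $A$, put

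$$h_A(D)(\omega,L)=D(\omega,A)+1[L\ne A]-D(\omega,L).$$

To **switch** to $A$ is to output $A$ from then on, until the next switch. Propositions 7–11 are proved in Appendix II.

**Proof of proposition 1.** By proposition 7.2, $e_\tau\le\min(D_\tau,1)$. So proposition 8 gives $\rho(e_\tau)\le c(M)-s(\rho)$ for each deadline $\tau$. By proposition 2 and $\epsilon$-efficiency, $c(M)\le s(P)+\epsilon$. $\dashv$

**Proof of proposition 2.** By proposition 8 a grading exists, so $s$ attains its maximum. The same proposition gives $c(M)\ge s(P)$ for every solution and either kind of cost.

Let $\delta>0$. Apply the construction in the next proof to the opening that says '?' at stage $0$, whose debt is zero. The result converges almost surely and has worst-case retraction cost at most $s(P)+\delta$. Let an accountant withdraw $n$ whenever this method retracts at stage $n$. On a run that converges to the truth, every error precedes the last retraction, so the errors are covered. The error cost equals the retraction cost. $\dashv$

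**Proof of proposition 3.** The displayed maximum exists by compactness and (s2). Call it $\beta$. Each solution with the given opening has worst-case cost at least $\beta$, by proposition 8.

For the converse, fix $\delta>0$. By proposition 7.4, there is a method $M^*$ that uses no seed and almost surely stabilizes to the truth in each world. List all pairs of an answer and a stage as $(A_j,k_j)$, for $j\ge1$. Let $\sigma_0$ be the last stage of the opening, and let $D^0=D$. I extend the opening through deadlines $\sigma_1<\sigma_2<\cdots$ so that the debt $D^j$ at $\sigma_j$ is an observable satisfying

$$s(\rho)+\rho(D^j)\le\beta+\delta(1-2^{-j})\quad\text{for all }\rho.\tag{1}$$

This holds for $j=0$.

Given step $j-1$, let $\zeta_j$ be the first stage $n\ge k_j$ with $M^*_n\ne A_j$, or $\infty$ if there is none. It is almost surely finite in each world in which $A_j$ is false. Apply proposition 10 to $D^{j-1}$, $A_j$, and $\zeta_j$, with $\tau_0=\max(\sigma_{j-1}+1,k_j)$ and $\eta=\delta2^{-j}$. It yields a finite convex combination $u_j$ of indicators $1[\zeta_j>\tau]$, for deadlines $\tau\ge\tau_0$.

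Let $\sigma_j$ be the maximum of these deadlines, so that $u_j$ is $\mathcal F_{\sigma_j}$-measurable. The method keeps its output until $\sigma_j$. At $\sigma_j$ it switches to $A_j$ with chance $u_j(\omega)$, using a fresh coin. By proposition 7.5,

$$D^j=D^{j-1}+u_j\,h_{A_j}(D^{j-1}),$$

so (1) holds by the choice of $u_j$.

To check convergence, fix a world $w$. Almost surely, all the $\sigma_j$ are finite and $M^*$ outputs $A_w$ from some stage $k$ onward. If $A_j=A_w$ and $k_j\ge k$, then $\zeta_j=\infty$ and $u_j=1$. There are infinitely many such $j$. If $A_j\ne A_w$ and $j\ge k$, then each deadline $\tau$ in $u_j$ is at least $\max(k,k_j)$. Hence $\zeta_j\le\tau$ and $u_j=0$. So the method stabilizes to $A_w$.

Finally, the expected number of retractions through $\sigma_j$ in $w$ is at most $[w](D^j)$. By (1) and (s1), this is at most $\beta+\delta+a(w)$. By monotone convergence, the worst-case cost is at most $\beta+\delta$. $\dashv$

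**Proof of proposition 4.** Let $w_{x,y}$ be the chain that moves from 0 to 1 with chance $x$ and from 1 to 0 with chance $y$. It is even just in case $x=y$.

*Upper bound.* Say "uneven" until the input first changes. In a nonconstant world, the subsequent runs of equal inputs have independent geometric lengths. Group them in consecutive pairs, and record for each pair the sign of the length of its run of ones minus the length of its run of zeros. These signs are independent and identically distributed, with mean $(x-y)/(x+y-xy)$.

By Chebyshev's inequality, one can compute successive closed intervals $I_1,I_2,\ldots$, with lengths tending to zero, such that $I_j$ misses this mean with chance at most $\delta2^{-j}$ in every nonconstant world. After the first change of input, say "even" until some $I_j$ omits zero. Then say "uneven" until a later interval is disjoint from $I_j$. Then return to "even" and repeat with the subsequent intervals.

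Let $F$ be the number of intervals that miss the mean, so that $E_w[F]\le\delta$. Each return uses its own pair of disjoint intervals, at least one of which misses. So there are at most $2+2F$ retractions. Almost surely $F$ is finite and the intervals shrink to the mean, so the method cannot hold the false answer forever. Hence it solves the problem, and proposition 2 gives $s(P)\le2+2\delta$ for each $\delta>0$.

*Lower bound.* Let $y\to x$ with $y\ne x$. By proposition 11, (s1), and (s2), the scenario with the law of $w_{x,x}$ and the answer "uneven" has degree at least $0$. It mimics "even", so $s([w_{x,x}])\ge1$ by (s4).

Now let $x\to0$, and let $\mu$ be the equal mixture of the two constant streams. By proposition 11 and (s2), $s([\mu,\text{even}])\ge1$. This scenario mimics "uneven", so $s([\mu,\text{uneven}])\ge2$. $\dashv$

**Proof of proposition 5.** For a stationary law $\mu$, let $x(\mu)$ be the chance that the first input is 1. If $\mu$ is ergodic, this is almost surely the limiting frequency. Write $\mu(f)$ for $\int f\,d\mu$.

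*Upper bound.* Choose $p<p'<q'<q$ and $\delta>0$. Put

$$\alpha=\frac{2-p'-q'}{q'-p'},\qquad\gamma=\frac{p'+q'}{q'-p'},\qquad\delta_j=\delta(1-2^{-j}).$$

Then $\alpha p'+1=\gamma(1-p')$ and $\gamma(1-q')+1=\alpha q'$. Consequently,

$$\alpha x+1\le\gamma(1-x)\ \text{ for }x\le p',\qquad\gamma(1-x)+1\le\alpha x\ \text{ for }x\ge q'.\tag{2}$$

Start with '?' at stage $n_0=0$. I choose fixed stages $n_1<n_2<\cdots$ at which the method may switch, so that its debt $D^j$ at $n_j$ satisfies, for every stationary $\mu$,

$$\mu(D^j(\cdot,\text{low}))\le\alpha x(\mu)+\delta_j,\qquad\mu(D^j(\cdot,\text{high}))\le\gamma(1-x(\mu))+\delta_j.\tag{3}$$

This holds for $D^0=0$.

Suppose that $j$ is even. For $n>n_j$, let $v_n$ indicate that the average of the first $n$ inputs is at most $p'$. Let $h=h_{\text{low}}(D^j)(\cdot,\text{high})$, which is nonnegative by proposition 7.1. For ergodic $\mu$,

$$\limsup_n\ \mu\big(D^j(\cdot,\text{high})+v_nh\big)\le\gamma(1-x(\mu))+\delta_j.\tag{4}$$

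Indeed, if $x(\mu)>p'$, then $v_n\to0$ almost surely and (3) applies. If $x(\mu)\le p'$, then the integrand is at most $D^j(\cdot,\text{low})+1$, and (3) and (2) apply. By ergodic decomposition and Fatou's lemma for bounded functions, (4) extends to all stationary $\mu$.

The stationary laws form a compact convex set in the weak topology, and expectations of functions of finitely many inputs are continuous on it. So proposition 9 yields one finite convex combination $u$ of the $v_n$ such that

$$\mu\big(D^j(\cdot,\text{high})+uh\big)\le\gamma(1-x(\mu))+\delta_{j+1}$$

for all stationary $\mu$. Let $n_{j+1}$ be the largest $n$ used in $u$, and switch to "low" there with chance $u$. The debt to "low" is unchanged, so (3) is preserved. For odd $j$, switch to "high" in the same way, using averages of at least $q'$ and the second half of (2).

In each world, by the ergodic theorem, almost surely all late switches to the truth have chance one and all late switches to the false answer have chance zero. So the method is a solution. By (3), its worst-case cost is at most $\max\{\alpha p,\gamma(1-q)\}+\delta$. Let $p'\to p$, $q'\to q$, and $\delta\to0$, and apply proposition 2.

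*Lower bound.* Each stationary law $\mu$ is a weak limit of ergodic laws with exactly the frequency $x(\mu)$. To obtain them, concatenate independent blocks distributed as the first $n$ inputs under $\mu$, shift by a uniformly random phase, and let $n\to\infty$ (cf. Parthasarathy 1961).

Let $x_0,x_1,\ldots$ alternate between $p$ and $q$, starting with either. Define

$$(r_j,z_j)=\begin{cases}(p/q,\ \mathbf 0)&\text{if }x_j=p,\\ ((1-q)/(1-p),\ \mathbf 1)&\text{if }x_j=q.\end{cases}$$

Let $m_0=1$ and $m_{j+1}=m_jr_j$. For a world $w$ of frequency $x_j$, put

$$\rho_j(w)=m_j[w]+\sum_{i<j}(m_i-m_{i+1})[z_i].$$

I claim that $s(\rho_j(w))\ge m_1+\cdots+m_j$ for every such $w$. For $j=0$, this is (s1).

Assume the claim for $j$, and let $v$ be a world of frequency $x_{j+1}$. The law $\mu=r_jP_v+(1-r_j)P_{z_j}$ has $x(\mu)=x_j$. So it is a weak limit of laws of worlds of frequency $x_j$, all of which have the answer $A_{z_j}$. By proposition 11 and (s2), the scenario

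$$m_{j+1}[P_v,A_{z_j}]+\sum_{i\le j}(m_i-m_{i+1})[z_i]$$

has degree at least $m_1+\cdots+m_j$. Its first term mimics $A_v$, which differs from $A_{z_j}$. Rule (s4) turns it into $\rho_{j+1}(v)$ and adds $m_{j+1}$. This proves the claim.

In each $\rho_j(w)$, the chance that the first input is 1 equals $x_0$. Since $m_j\to0$, these scenarios converge to $(1-x_0)[\mathbf 0]+x_0[\mathbf 1]$. By (s2), the degree of the limit is at least $\sum_{j\ge1}m_j$. Summing the geometric series gives

$$\frac{p(2-p-q)}{q-p}\ \text{ if }x_0=p,\qquad\frac{(1-q)(p+q)}{q-p}\ \text{ if }x_0=q.$$

The first value minus the second is $p+q-1$, and the larger one matches the upper bound. $\dashv$

**Proof of proposition 6.** Consider the worlds of greatest Kelly degree among those compatible with the inputs. Output their common answer if they have one, and '?' otherwise. A world of degree exactly $n$ has an initial segment that excludes all worlds of degree at least $n$ with other answers, so this method converges. It retracts only when the greatest remaining degree falls. Hence $s(P)\le k$, by proposition 2.

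It remains to show that $s([w])\ge n$ whenever $w$ has Kelly degree at least $n$. For $n=0$, use (s1). Suppose that $w$ has degree at least $n+1$. Choose worlds $v_j$ of degree at least $n$ that share the first $j$ inputs of $w$ and have other answers. Let $\rho$ be a cluster point of the $[v_j]$. Then $s(\rho)\ge n$, by induction and (s2), and $\rho(L\ne A_w)=1$.

Each deadline is finite on the stream of $w$. So, for each observable $f$, the function $f(\cdot,A_w)$ has the same value on the streams of $v_j$ and $w$ for all large $j$. Thus $\rho^{A_w}=[w]$, and $\rho$ mimics $A_w$. Rule (s4) gives $s([w])\ge n+1$. $\dashv$

## 0.10 Appendix II: Lemmas

**Proposition 7 (debt lemma)**

1. *The debt $d_n(L)$ is nondecreasing in $n$, and $|d_n(L)-d_n(L')|\le1$.*
2. *If the method has output an answer other than $L$ by stage $n$, then $d_n(L)\ge1$.*
3. *For a solution of finite worst-case cost, almost surely in each world $w$, $Q_n=\{A_w\}$ for all large $n$. Hence $d_n(A_w)$ increases to the total cost.*
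4. *If $P$ is boundedly solvable, then some method that uses no seed almost surely stabilizes to the truth in each world.*
5. *If a method with averaged retraction debt $D$ switches to $A$ with chance $u(\omega)$, using a fresh coin, then its averaged debt becomes $D+u\,h_A(D)$.*

For part 1, if no cost is incurred at $n+1$, then $Q_n\subseteq Q_{n+1}$. Otherwise, the rise in $N_n$ offsets any fall in the indicator. The second statement is immediate.

For part 2, when the answer is output, either some cost has been incurred or the answer is exposed. Apply part 1.

For part 3, the cost is almost surely finite. Also, $A_w$ is almost surely output infinitely often, since its chance of being output tends to one. With finitely many retractions, the method therefore stabilizes to $A_w$. With finitely many withdrawals, $A_w$ is eventually exposed, and no false answer is exposed after the last withdrawal, because the errors are covered.

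For part 4, take a solution as in part 3. Output $A$ at stage $n$ if the chance, over its seed, that $Q_n=\{A\}$ exceeds one half. Output '?' if there is no such $A$. Apply part 3, Fubini's theorem, and bounded convergence.

For part 5, suppose that the debt before the switch is $d$. After the switch, the number of retractions is $d(A)$, so the debt to $L$ is $d(A)+1[L\ne A]$. Average over the seed and the coin. $\dashv$

**Proposition 8 (forcing lemma)** *Let $M$ be a solution with $c(M)<\infty$, for either kind of cost. For each part $\pi$, put*

$$\Delta(\pi)=\sup\{\pi(\min(D_\tau,k)):\tau\text{ is a deadline},\ k\in\mathbb N\}.$$

*Then $c(M)-\Delta$ is a grading. Hence $s(\rho)\le c(M)-\Delta(\rho)$ for each scenario $\rho$.*

By proposition 7.1, the observables $\min(D_\tau,k)$ form an upward directed family. So $\Delta$, which takes values in $[0,\infty]$, is additive and positively homogeneous. As a supremum of continuous functions, it is lower semicontinuous. This gives (s2) and (s3). By proposition 7.3 and monotone convergence, $\Delta([w])=E_w[\text{cost}]$, which gives (s1).

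For (s4), by additivity it suffices to show that

$$\Delta(\pi)\ge\Delta(\pi^A)+\pi(L\ne A)\tag{5}$$

whenever $\pi$ mimics $A$ and $\pi(1)\le1$.

Fix a deadline $\tau$, a number $k$, and $\eta>0$. For $t\ge\tau(\omega)$, let $g_t(\omega)$ be the chance, over the seed, that $Q_j\ne\{A\}$ for every $j$ from $\tau(\omega)$ through $t$. Let $\theta$ be the first $t\ge\tau$ with $g_t\le\eta$. This is a stopping time. By proposition 7.3 and Fubini's theorem, it is almost surely finite in each world with answer $A$. Since $\pi$ mimics $A$, some deadline $\tau'\ge\tau$ has $\pi(\theta>\tau')\le\eta$. Now $g_{\tau'}\le\eta+1[\theta>\tau']$, so $\pi(g_{\tau'})\le2\eta$.

On a run on which $Q_j=\{A\}$ for some $j$ between $\tau$ and $\tau'$,

$$d_{\tau'}(L)\ge d_j(L)=d_j(A)+1[L\ne A]\ge d_\tau(A)+1[L\ne A].$$

On any other run, $d_{\tau'}(L)\ge d_\tau(A)-1$, by proposition 7.1. Averaging over the seed and truncating gives

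$$\min(D_{\tau'}(\cdot,L),k+1)\ \ge\ \min(D_\tau(\cdot,A),k)+1[L\ne A]-2g_{\tau'}.$$

Apply $\pi$ to obtain

$$\Delta(\pi)\ge\pi^A(\min(D_\tau,k))+\pi(L\ne A)-4\eta.$$

Since $\tau$, $k$, and $\eta$ are arbitrary, (5) follows. $\dashv$

The next lemma is a standard form of the minimax theorem (cf. Fan 1953). I include the proof because the value $-\infty$ is allowed.

**Proposition 9 (minimax lemma)** *Let $K$ be compact and convex, and let $U$ be convex. Let $\Phi(u,\rho)=G(\rho)+H(u,\rho)$, where $G:K\to[-\infty,\infty)$ is concave and upper semicontinuous, and $H$ is real-valued, affine in each variable, and continuous in $\rho$. Suppose that for each $\rho$ some $u$ has $\Phi(u,\rho)<\beta$. Then some single $u$ has $\Phi(u,\rho)\le\beta$ for all $\rho$.*

The sets $\{\rho:\Phi(u,\rho)<\beta\}$ are open and cover $K$. Choose $u_1,\ldots,u_m$ that give a finite subcover. Let $S$ be the set of $y\in\mathbb R^m$ such that, for some $\rho$, we have $y_i\le\Phi(u_i,\rho)$ for all $i$. If $S$ is empty, then $G$ is constantly $-\infty$ and there is nothing to prove.

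Otherwise, $S$ is convex and disjoint from $[\beta,\infty)^m$. A hyperplane separating them has nonnegative coefficients $\lambda_i$, which may be taken to sum to one. Then $\sum_i\lambda_iy_i\le\beta$ on $S$. Take $u=\sum_i\lambda_iu_i$. $\dashv$

**Proposition 10 (switching lemma)** *Let $P$ be boundedly solvable, and let $D$ be an observable such that $s(\rho)+\rho(D)\le\beta$ for all $\rho$. Let $\zeta$ be a stopping time that is almost surely finite in each world in which $A$ is false. Then, for each deadline $\tau_0$ and each $\eta>0$, some finite convex combination $u$ of indicators $1[\zeta>\tau]$, for deadlines $\tau\ge\tau_0$, satisfies*

$$s(\rho)+\rho\big(D+u\,h_A(D)\big)\le\beta+\eta\quad\text{for all }\rho.$$

Write $h=h_A(D)$, and fix a scenario $\rho$. Define

$$\pi(f)=\lim_\tau\rho\big(f\cdot1[\zeta>\tau]\big),$$

where the limit is along the directed set of deadlines. For $f\ge0$, the net is nonincreasing and lies between $0$ and $\rho(f)$. So the limit exists for every observable, and both $\pi$ and $\rho-\pi$ are parts.

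The part $\pi$ mimics $A$. To see this, let $\theta$ be a stopping time that is almost surely finite in each world with answer $A$. Then $\tau_1=\min(\theta,\zeta)$ is a deadline. Where $\theta>\tau_1$, we have $\zeta=\tau_1$. Hence $1[\theta>\tau_1]\cdot1[\zeta>\tau]=0$ for all $\tau\ge\tau_1$, and so $\pi(\theta>\tau_1)=0$.

Let $\rho'=\pi^A+(\rho-\pi)$. By the hypothesis and (s4),

$$\begin{aligned}\beta&\ge s(\rho')+\rho'(D)\\&\ge s(\rho)+\pi(L\ne A)+\rho(D)+\pi(D(\cdot,A))-\pi(D)\\&=s(\rho)+\rho(D)+\pi(h).\end{aligned}$$

By the definition of $\pi$, some deadline $\tau\ge\tau_0$ therefore satisfies

$$s(\rho)+\rho\big(D+1[\zeta>\tau]\,h\big)<\beta+\eta.$$

This $\tau$ depends on $\rho$. Since $s$ is concave and upper semicontinuous, proposition 9 supplies one convex combination that works for all $\rho$. $\dashv$

**Proposition 11 (approximation lemma)** *Let $w_1,w_2,\ldots$ be worlds with the same answer $B$. Let $\mu$ be a finite mixture of laws of worlds, and suppose that $P_{w_j}(E)\to\mu(E)$ for each $n$ and each $E\in\mathcal F_n$. Then $[w_j]\to[\mu,B]$.*

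Let $f$ be an observable with deadline $\tau$. The function $f(\cdot,B)\,1[\tau\le n]$ is bounded and $\mathcal F_n$-measurable, so its expectations under $P_{w_j}$ converge to its expectation under $\mu$. Also $P_{w_j}(\tau>n)\to\mu(\tau>n)$. Therefore

$$\limsup_j\big|[w_j](f)-[\mu,B](f)\big|\le2\sup|f|\cdot\mu(\tau>n).$$

The right side tends to zero as $n\to\infty$, because $\tau$ is almost surely finite in each world. $\dashv$
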